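\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\rank}{rank}
\newcommand{\sN}{\mathcal N}
\newcommand{\Dl}{D_{\rm loc}}
\newcommand{\Dt}{D_{\rm tot}}
\newcommand{\toP}{\xrightarrow{P}}
\allowdisplaybreaks

\title{Spike and Slab Variable Selection with a Dense Background of Small Effects in Ultra-high Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strong model selection consistency under a point mass spike and a Gaussian slab, when the error variance is unknown and the unimportant variables have nonzero effects. Li, Dutta and Roy (2020) allow the joint effect of these variables to have norm of order $\sqrt{\log p}$. We allow norm of order $\sqrt n$, so that all $p\gg n$ coefficients may be nonzero and the unimportant ones may explain a fixed fraction of the variance. For fixed designs we give a sufficient condition on these effects whose constant cannot be improved, and we need no prior restriction on model size. For correlated Gaussian designs with superpolynomially many predictors, a population criterion decides whether the posterior probability of a model tends to one or to zero. For independent Gaussian predictors we find the exact threshold at all subexponential growth rates of $p\ge n$. It is set by two mechanisms: the inclusion of one unimportant variable, and the joint inclusion of many variables that would each be rejected alone.
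\end{abstract}

\section{Introduction}
In genome wide association studies the markers far outnumber the individuals, and the aim is to find the few markers with large effects. The remaining markers are seldom inert. Their effects are too small to detect one at a time, but together they can account for much of the variation in a trait (Yang et al., 2010). We call their joint effect the \emph{background}. A variable selection method for such data should find the important variables in its presence.

Sharp results for penalized and best subset methods mostly assume that there is no background; see Butucea et al.\ (2018), Roy, Tewari and Zhu (2022) and Gao and Aragam (2025). Dossal et al.\ (2012) allow a small one for the lasso. For general or approximately sparse means there are risk bounds (Baraud, Giraud and Huet, 2009; Verzelen, 2010) and posterior contraction rates (Gao, van der Vaart and Zhou, 2020), but these do not identify the selected model.

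For spike and slab priors (Mitchell and Beauchamp, 1988) the usual goal is strong selection consistency, meaning that the posterior probability of the set of important variables tends to one. Results under exact sparsity include Castillo, Schmidt-Hieber and van der Vaart (2015) and Li and Lu (2026). Narisetty and He (2014) allow a background of bounded norm. Yang, Wainwright and Jordan (2016) allow norm $C\sqrt{\log p}$ under a $g$-prior whose penalty grows with $C$. Li, Dutta and Roy (2020), henceforth LDR, obtain the order $\sqrt{\log p}$ for independent Gaussian slabs, and exclude large models a priori when the variance is unknown. In these three results the background explains a vanishing fraction of the variance.

Two further works are close to our question. Rossell (2022) allows a misspecified mean, but his target is the Kullback--Leibler optimal model, which retains small effects. Rognon-Vael, Rossell and Zwiernik (2026, Theorem 3.7) show that normalized $\ell_0$ criteria discard coefficients of smaller order than the selection threshold. They take the variance as known and require the entire support to have full column rank, so at most $n$ coefficients are nonzero.

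Here we keep the hierarchical model of LDR and determine how large a background it tolerates. Theorem \ref{thm:fixed} raises the admissible norm from $\sqrt{\log p}$ to $\sqrt n$ for fixed designs, removes the restriction on model size, and lets the true model grow. We also find the best constant in the norm condition of LDR, and show that their conclusion can fail beyond it. Theorems \ref{thm:gauss} and \ref{thm:iid} give matching sufficient and necessary conditions for Gaussian designs. None of these results limits the number of nonzero coefficients.

Section \ref{sec:fixed} describes the model and treats fixed designs. Section \ref{sec:gauss} treats Gaussian designs, and Section \ref{sec:conc} lists what remains open. All proofs are in the supplement, whose sections carry the prefix `S'.

\section{Bayesian variable selection with a dense background}\label{sec:fixed}
\subsection{Model description}
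Let $X$ be an $n\times p$ matrix with centered columns of squared norm $n$. A model is a set $\gamma\subseteq\{1,\dots,p\}$. Its submatrix is $X_\gamma$, and $P_\gamma$ is the projection onto the span of $X_\gamma$. The hierarchy of LDR is
\begin{gather*}
y\mid\beta_0,\beta_\gamma,\sigma^2,\gamma\sim\sN_n(\beta_01_n+X_\gamma\beta_\gamma,\sigma^2I),\qquad
\beta_\gamma\mid\sigma^2,\gamma\sim\sN(0,\sigma^2\lambda^{-1}I),\\
f(\beta_0,\sigma^2)\propto1/\sigma^2,\qquad f(\gamma)=w^{|\gamma|}(1-w)^{p-|\gamma|}.
\end{gather*}
Put $m=n-1$, $\theta=w/(1-w)$, $\tilde y=y-\bar y1_n$ and $V_\gamma=I+\lambda^{-1}X_\gamma X_\gamma^\top$. The posterior on the $2^p$ models is
\begin{equation}\label{eq:post}
f(\gamma|y)\propto\theta^{|\gamma|}Q_\gamma R_\gamma^{-m/2},\qquad
Q_\gamma=(\det V_\gamma)^{-1/2},\quad R_\gamma=\tilde y^\top V_\gamma^{-1}\tilde y .
\end{equation}
We study it when $y=\beta_01_n+X\beta+\epsilon$ with $\epsilon\sim\sN_n(0,\sigma^2I)$. The set of important variables is $t$, its size is $s$, and the background is $b=X_{t^c}\beta_{t^c}$. All quantities may depend on $n$.

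\subsection{Model selection consistency}
Write $\alpha_{\min}$ and $\alpha_{\max}$ for extreme eigenvalues, $\triangle$ for symmetric difference, and $a_n\succeq b_n$ for $b_n=O(a_n)$. Define
\[
v_\gamma=\sigma^2+\frac{\|(I-P_\gamma)X\beta\|^2}{m},\qquad
D(\omega|\gamma)=\frac m2\log\frac{v_\gamma}{v_{\gamma\cup\omega}} .
\]
Thus $D(\omega|\gamma)$ is the systematic gain in log likelihood from adding $\omega$ to $\gamma$. Given a positive integer $u=u_n$ and a number $\eta=\eta_n\in(0,1]$, let
\[
g=\frac{n\eta}{\lambda},\qquad L^-=\log\frac1\theta+\frac12\log g,\qquad L=\log\frac1\theta+\frac12\log\Big(1+\frac n\lambda\Big).
\]
The numbers $L^-$ and $L$ bound the penalty that \eqref{eq:post} charges for one variable. We measure the background by its largest gain per variable and by its total gain,
\[
\Dl=\max_{A\subseteq t^c,\ 1\le|A|\le u}\frac{D(A|t)}{|A|},\qquad \Dt=\frac m2\log\frac{v_t}{\sigma^2},
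\]
and we put
\[
\Lambda=\min\Big\{\big(\sqrt{\Dl}+\sqrt{\log p}\big)^2,\ \Dt+\log p\Big\}.
\]
The following conditions are to hold for some fixed $\varepsilon\in(0,1)$ and all large $n$.

\begin{description}
\item[A1.] $p\to\infty$, $\log p=o(n)$, $w=O(1/p)$ and $\|X\beta\|^2=O(n\sigma^2)$.
\item[A2.] $s\le u=o(n)$, and for $|\gamma|\le u$ the nonzero eigenvalues of $X_\gamma^\top X_\gamma/n$ are at least $\eta$. The matrix $X_t$ has full column rank and its span contains no other column of $X$. Also $g\succeq n$, $\log g\succeq\log p$ and $sL=O(n)$. Finally, either $u\ge\rank X$ or
\[
(1-\varepsilon)u\log g\ge n\log(v_t/\sigma^2)+2sL+\varepsilon n .
\]
\item[A3.] $\Lambda\le(1-\varepsilon)L^-$.
\item[A4.] $D(t|\gamma)\ge9|\gamma\triangle t|L$ for every $\gamma\not\supseteq t$ such that $|\gamma|\le u$ and
\[
(1-\varepsilon)(L^--\Lambda)|\gamma\setminus t|<\{L+\log(s+1)\}|t\setminus\gamma| .
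\]
\end{description}

The last part of A1 keeps the theoretical $R^2$ away from one. In A2 the size $u$ is typically of order $n/\log p$. The main condition is A3. Its first alternative limits the part of the background that a small set of columns can fit, and makes no demand on $\|b\|$. The identifiability condition A4 concerns only models that add few variables for each one they omit. Its constant $9$ is not optimized.

\begin{theorem}\label{thm:fixed}
Under A1--A4, $f(t|y)\to1$ in probability.
\end{theorem}
\begin{proof}See Section \ref{s:fixed}.\end{proof}

For comparison we recall the conditions of Theorem 2 of LDR. Here $p\to\infty$, and $t$, $\beta_t$ and $\sigma$ are fixed, as in their proof.
\begin{description}
\item[C1--C3.] $\log p=o(n)$; $n/\lambda\asymp n\vee p^{2+3\delta}$ for some $\delta>0$, and $w\asymp1/p$; $\|b\|=O(\sqrt{\log p})$.
\item[C4.] There are $J>1+8/\delta$, $\nu\in(0,\delta)$ and $\kappa_0<(J-1)\delta/2$ with two properties. First, $\Delta_n/\log(n\vee p)\to\infty$, where $\Delta_n$ is the minimum of $\|(I-P_\gamma)X_t\beta_t\|^2$ over $\gamma\not\supseteq t$ with $|\gamma|<Js$. Second, the least nonzero eigenvalue $\eta$ of $X_\gamma^\top X_\gamma/n$ over $|\gamma|\le u=\lfloor p\wedge n/\{(2+\nu)\log p\}\rfloor$ satisfies $n\eta/\lambda\succeq n\vee p^{2+2\delta}$ and $\eta\succeq p^{-\kappa_0}$.
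\item[C5.] The eigenvalues of $X_t^\top X_t/n$ are bounded away from zero and infinity.
\item[C6.] Models whose rank exceeds $s$ plus a specified multiple of $n/\log p$ have prior probability zero.
\end{description}

\begin{corollary}\label{cor:ldr}
Assume C1, C2, C4 and C5. Then $f(t|y)\to1$ in probability, with or without C6, if either
\begin{enumerate}
\item[(a)] $\|b\|^2\le2\sigma^2\log p$, or
\item[(b)] $\|b\|^2\le n\sigma^2$, and $\|P_{t\cup A}b\|^2\le\frac13\sigma^2|A|\log p$ for all $A\subseteq t^c$ with $1\le|A|\le u$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (b) covers polygenic backgrounds. Suppose that $\alpha_{\max}(XX^\top)\le Cp$ and that the $\beta_j$, $j\notin t$, are drawn independently from $\sN(0,\tau^2/p)$, with $\tau$ fixed and $C\tau^2<\sigma^2/6$. Necessarily $C\ge1$. The covariance of $b$ is at most $C\tau^2I$ and has trace $(1+o(1))n\tau^2$. Hence $\|b\|^2/n\toP\tau^2$, and $\|P_{t\cup A}b\|^2$ is stochastically smaller than $C\tau^2\chi^2_{s+|A|}$. A union bound gives (b) with probability tending to one. In this example every coefficient outside $t$ is nonzero and $\|b\|\asymp\sqrt n$.
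\end{remark}

Neither expression in $\Lambda$ can be reduced by a constant factor.

\begin{proposition}\label{prop:sharp}
Let $\delta,r>0$ and $a=2+3\delta/2$. Each of the following holds for some sequence of designs and coefficients that satisfies A1, A2, A4, C1, C2, C4 and C5, with $L^-$ and $L$ both equal to $a\log p+O(1)$.
\begin{enumerate}
\item[(a)] $\Dl=(r+o(1))\log p$, and $f(t|y)\toP0$ if $(\sqrt r+1)^2>a$.
\item[(b)] $\|b\|^2=2r\sigma^2\log p$, $\Dt=(r+o(1))\log p$, and $f(t|y)\toP0$ if $r+1>a$.
\end{enumerate}
The conclusions are the same under C6.
\end{proposition}

The corollary and the proposition are proved in Section \ref{s:cor}. By part (b), consistency can fail when $\|b\|^2=C\sigma^2\log p$ with $C>2+3\delta$. So C3 cannot be read with an arbitrary implied constant, and the constant $2$ in Corollary \ref{cor:ldr}(a) is the largest one valid for every $\delta$.

\section{Exact thresholds for Gaussian designs}\label{sec:gauss}
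Let the rows of $Z$ be independent $\sN_p(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix with condition number $\kappa$. Now $y=\beta_01_n+Z\beta+\epsilon$ with $\epsilon$ independent of $Z$, and \eqref{eq:post} is computed from the centered and scaled version $X$ of $Z$. Probabilities refer to $(Z,\epsilon)$. We assume the following.
\begin{description}
\item[B1.] $p\ge n$, $\log p=o(n)$, $\log\kappa=o(\log p)$, $\beta^\top\Sigma\beta=O(\sigma^2)$ and $s=O(n/\log p)$.
\item[B2.] $w=O(1/p)$, $\lambda\kappa=O(1)$, $n/\lambda\ge p^{c_0}$ for a fixed $c_0>0$, and $L=O(\log p)$.
\end{description}
Under B1, the hyperparameters in C2 satisfy B2 with $L=(2+3\delta/2)\log p+O(1)$.

\subsection{Correlated predictors}
Let $\bar v_\gamma=\operatorname{Var}(y_1\mid Z_{1j},\,j\in\gamma)$. Define a population criterion and its margin at $t$ by
\[
F(\gamma)=\frac m2\log\bar v_\gamma+L|\gamma|,\qquad
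\Gamma_n=\min_{\gamma\ne t}\frac{F(\gamma)-F(t)}{|\gamma\triangle t|\log p}.
\]

\begin{theorem}\label{thm:gauss}
Assume B1 and B2.
\begin{enumerate}
\item[(a)] If $\liminf\Gamma_n>0$ and $\log n=o(\log p)$, then $f(t|y)\to1$ in probability.
\item[(b)] If $\limsup\Gamma_n<0$, then $f(t|y)\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{s:gauss}.\end{proof}

Any positive margin suffices in (a), although the chance gain from the best of $p$ null variables is itself of order $\log p$. A direct union bound cannot show this. The proof extracts from each model a \emph{core} that carries nearly all of its systematic gain. There are few possible cores, so their fluctuations are negligible. The other variables behave like null variables and are removed by the penalty.

\subsection{Independent predictors}
When $p$ is polynomial in $n$, the fluctuations of the larger background effects also matter. For $\Sigma=I$ they can be accounted for exactly. Label the variables in $t^c$ as $1,\dots,p-s$ in decreasing order of $|\beta_j|$. Here $\bar v_t=\sigma^2+\|\beta_{t^c}\|^2$. Put $\rho_j=\beta_j/\sqrt{\bar v_t}$, $d_j=m\rho_j^2/2$ and
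\[
\Lambda_1=\max_{k\le p-s}\big(\sqrt{d_k}+\sqrt{\log k}\big)^2,\qquad
\Lambda_2=\max_{k\le p-s}\frac m{2k}\log\frac1{1-\sum_{j\le k}\rho_j^2}.
\]

\begin{theorem}\label{thm:iid}
Assume B1, B2, $\Sigma=I$, $s=O(1)$ and $n\min_{j\in t}\beta_j^2/(\sigma^2\log p)\to\infty$. Then
\[
f(t|y)\toP\begin{cases}1&\text{if }\limsup(\Lambda_1\vee\Lambda_2)/L<1,\\0&\text{if }\liminf(\Lambda_1\vee\Lambda_2)/L>1.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:phase}
In the setting of Theorem \ref{thm:iid}, let $L/\log p\to a$ and $\log n/\log p\to\zeta$. Fix $h\in(0,1)$ and $r>0$, and consider the backgrounds with
\[
\|\beta_{t^c}\|^2\le h\bar v_t,\qquad \max_{j\notin t}\beta_j^2\le2r\bar v_t\frac{\log p}n .
\]
Put
\[
r^*=\min\Big\{(\sqrt a-\sqrt\zeta)^2,\ \frac{ah}{\log\{1/(1-h)\}}\Big\}.
\]
If $r<r^*$, then $f(t|y)\toP1$ for every such sequence of backgrounds. If $r>r^*$, then $f(t|y)\toP0$ for some such sequence.
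\end{corollary}
\begin{proof}Both results are proved in Section \ref{s:iid}.\end{proof}

Since $a>1\ge\zeta$, the threshold is positive for every $h<1$. The background may therefore explain any fixed fraction of the variance left by $t$. The first term in $r^*$ marks the inclusion of a single unimportant variable. The second marks the joint inclusion of order $n/\log p$ variables, which lowers the estimated error variance and so makes each of them look more significant. When $h$ is close to one, the second term is the smaller.

\section{Conclusion}\label{sec:conc}
A point mass spike does not need a nearly sparse truth in order to select consistently. With the variance unknown, the posterior absorbs a background of norm $\sqrt n$ into the noise, up to the thresholds found above.

Our results assume Gaussian errors and a bounded signal-to-noise ratio, and they do not decide the cases on the boundary. An explicit threshold for correlated predictors with $p$ polynomial in $n$ remains open. The results concern the posterior itself, and do not address the time a search algorithm needs to find its mode.

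\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. \emph{Ann. Statist.} 37, 630--672.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

Dossal, C., Chabanol, M.-L., Peyr\'e, G. and Fadili, J. (2012). Sharp support recovery from noisy random measurements by $\ell_1$ minimization. \emph{Appl. Comput. Harmon. Anal.} 33, 24--43.

Gao, C., van der Vaart, A. and Zhou, H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2848--2878.

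Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 167--172.

Li, D., Dutta, S. and Roy, V. (2020). Model based screening embedded Bayesian variable selection for ultra-high dimensional settings. arXiv:2006.07561.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Mitchell, T. and Beauchamp, J. (1988). Bayesian variable selection in linear regression. \emph{J. Amer. Statist. Assoc.} 83, 1023--1032.

Narisetty, N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. \emph{Ann. Statist.} 42, 789--817.

Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2026). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584, version of February 2026.

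Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Anal.} 17, 565--591.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Verzelen, N. (2010). High-dimensional Gaussian model selection on a Gaussian design. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 480--524.

Yang, J. et al.\ (2010). Common SNPs explain a large proportion of the heritability for human height. \emph{Nature Genetics} 42, 565--569.

Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.
\par\endgroup

\newpage
\begin{center}\textbf{\large Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
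\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary results}
We project onto $1_n^\perp$, identify this space with $\mathbb R^m$, and keep the names $y$, $\epsilon$, $X$ and $Z$. We write ``w.h.p.'' for ``with probability tending to one''. For a model $\gamma$ put $A=\gamma\setminus t$, $B=t\setminus\gamma$ and $\PR(\gamma)=f(\gamma|y)/f(t|y)$. Let
\begin{gather*}
S_\gamma=\|(I-P_\gamma)y\|^2,\qquad G(\omega|\gamma)=\frac m2\log\frac{S_\gamma}{S_{\gamma\cup\omega}},\\
\Psi(\gamma)=\frac m2\log\frac{S_t}{S_\gamma}-L(|\gamma|-s)=G(A|t)-G(t|\gamma)-L|A|+L|B| .
\end{gather*}
With $\hat\epsilon=(I-P_t)y$ we have
\begin{equation}\label{eq:single}
G(A|t)=-\frac m2\log\Big(1-\frac{\|P_{t\cup A}\hat\epsilon\|^2}{\|\hat\epsilon\|^2}\Big),\qquad
G(j|t)\ge\frac m2\,\frac{(X_j^\top\hat\epsilon)^2}{n\|\hat\epsilon\|^2}.
\end{equation}

We use the Chernoff bound $(xe^{1-x})^{d/2}$ for $P(\chi^2_d\le xd)$ when $x\le1$, and for $P(\chi_d^2\ge xd)$ when $x\ge1$. For fixed $X$, the variable $S_\gamma/\sigma^2$ is noncentral chi-square, so it is stochastically at least $\chi^2_{m-\rank X_\gamma}$. For $Y_i\ge0$,
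\begin{equation}\label{eq:min}
\textstyle\sum_i\E\min(1,Y_i)\to0\quad\text{implies}\quad\sum_iY_i\toP0,
\end{equation}
because $\min(1,\sum Y_i)\le\sum\min(1,Y_i)$. Bounding such expectations model by model follows Rossell (2022).

\begin{lemma}\label{lem:tail}
Let $y\sim\sN_m(\mu,\sigma^2I)$ with $\mu$ arbitrary, and let $\xi\in(0,1]$. Let $P$ and $P'$ project onto subspaces $\mathcal U\subseteq\mathcal U'$ whose dimensions differ by $k$, with $\dim\mathcal U'\le\xi m/4$. Put
\[
G=\frac m2\log\frac{\|(I-P)y\|^2}{\|(I-P')y\|^2},\qquad
D=\frac m2\log\frac{m\sigma^2+\|(I-P)\mu\|^2}{m\sigma^2+\|(I-P')\mu\|^2}.
\]
\begin{enumerate}
\item[(a)] For $x>0$, $\ \E\min\{1,\exp[G-(1+\xi)(\sqrt D+\sqrt x)^2]\}\le(3/\xi)^{k/2+1}e^{-x}$.
\item[(b)] For $0<z<D$, $\ P(G\le z)\le\exp\{-(\sqrt D-\sqrt z)^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $\sigma^2+\|(I-P')\mu\|^2/m=1$. Let $d=m-\dim\mathcal U'$ and $\varrho=\|(P'-P)\mu\|^2/m$, so that $D=\frac m2\log(1+\varrho)$. The variables $U_1=\|(P'-P)y\|^2$ and $U_2=\|(I-P')y\|^2$ are independent, and $G=\frac m2\log(1+U_1/U_2)$. For a projection $\Pi$ and $a\sigma^2<1$,
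\[
\E e^{a\|\Pi y\|^2/2}=(1-a\sigma^2)^{-\rank\Pi/2}\exp\Big\{\frac{a\|\Pi\mu\|^2}{2(1-a\sigma^2)}\Big\}.
\]
Using $\sigma^2\le1$, $d\le m$, and $e^x\le1/(1-x)$ for $x<1$, we obtain
\begin{align*}
\E e^{aU_1/2}&\le(1-a)^{-k/2}e^{am\varrho/\{2(1-a)\}},&\E e^{aU_2/2}&\le(1-a)^{-m/2}&&(0<a<1),\\
\E e^{-aU_1/2}&\le e^{-am\varrho/\{2(1+a)\}},&\E e^{-aU_2/2}&\le(1+a)^{-d/2}&&(a>0).
\end{align*}
For $z>0$ let $c=e^{2z/m}-1$. Then $G-z$ has the sign of $U_1-cU_2$.

(a) Let $\alpha\in(0,1)$, $q=\varrho/(1+\varrho)$ and $\ell=-\log(1-q)=2D/m\ge q$. Take $a=\alpha(1-q)/(1-\alpha q)\le\alpha$. Then $a\varrho/(1-a)=\alpha q/(1-\alpha)$. By the weighted arithmetic--geometric mean inequality,
\[
1+ac=\frac{1-\alpha+\alpha(1-q)(1+c)}{1-\alpha q}\ge(1+c)^\alpha e^{-\alpha(\ell-q)} .
\]
Since $\alpha(\ell-q)+\alpha q/(1-\alpha)\le\alpha\ell/(1-\alpha)$,
\[
P(G\ge z)\le\E e^{a(U_1-cU_2)/2}\le(1-\alpha)^{-k/2}\exp\Big\{\frac{\alpha D}{1-\alpha}-\frac{\alpha d}mz\Big\}.
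\]
The final bound is trivially valid for $z\le0$ as well. Therefore
\[
\E\min(1,e^{G-z_0})=\int_0^\infty e^{-v}P(G\ge z_0-v)\,dv\le(1-\alpha)^{-k/2-1}\exp\Big\{\frac{\alpha D}{1-\alpha}-\frac{\alpha d}mz_0\Big\}.
\]
Take $z_0=(1+\xi)(\sqrt D+\sqrt x)^2$ and $\alpha=(1+\xi/2)^{-1}\sqrt x/(\sqrt D+\sqrt x)$. Then $1-\alpha\ge\xi/3$ and $\alpha D/(1-\alpha)\le\sqrt{xD}$. Also $(1+\xi)d/m\ge1+\xi/2$, so $\alpha dz_0/m\ge x+\sqrt{xD}$. This proves (a).

(b) Here $0<c<\varrho$. Take $\phi=\sqrt{\varrho/c}-1$ and $a=\phi/(1+c+\phi c)$. Then $ac<1$, $-\log(1-ac)\le\phi c/(1+c)$ and $a/(1+a)=\phi/\{(1+\phi)(1+c)\}$. Thus
\[
P(G\le z)\le\E e^{a(cU_2-U_1)/2}\le\exp\Big\{-\frac m2\,\frac{(\sqrt\varrho-\sqrt c)^2}{1+c}\Big\}.
\]
The function $\psi(x)=\sqrt{\log(1+x^2)}$ has $\psi'(x)\le(1+x^2)^{-1/2}$ for $x>0$, because $\psi(x)^2\ge x^2/(1+x^2)$. Hence $\psi(\sqrt\varrho)-\psi(\sqrt c)\le(\sqrt\varrho-\sqrt c)/\sqrt{1+c}$, which gives (b).
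\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{s:fixed}
As in Narisetty and He (2014) and LDR, we divide the models by rank and by whether they contain $t$.

\subsection{Models of large rank}
The next lemma replaces C6. It uses the standard device of integrating marginal likelihoods over the sample space. Before integrating we shrink the leading eigenvalues of $V_\gamma$, which preserves the penalty due to the slab.

\begin{lemma}\label{lem:large}
Under A1 and A2, $\sum_{\gamma:\rank X_\gamma>u}\PR(\gamma)\toP0$.
\end{lemma}
\begin{proof}
We may assume $u<\rank X$. For positive definite $V$ let $q_V(y)=(\det V)^{-1/2}(y^\top V^{-1}y)^{-m/2}$. Integrating the $\sN(0,V)$ density in polar coordinates shows that $q_V$ has integral $2\pi^{m/2}/\Gamma(m/2)$ over the unit sphere. By A1 there is a constant $C$ such that the event
\[
\mathcal E=\{m\sigma^2/2\le\|y\|^2\le Cm\sigma^2,\ \|\epsilon\|^2\ge\sigma^2(m-m^{2/3})\}
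\]
holds w.h.p. On $\mathcal E$ the density of $y$ is at most $(2\pi e\sigma^2)^{-m/2}e^{o(n)}$. As $q_V$ is homogeneous of degree $-m$, polar coordinates and Stirling's formula give, uniformly in $V$,
\begin{equation}\label{eq:int}
\E[q_V(y)1_{\mathcal E}]\le(m\sigma^2)^{-m/2}e^{o(n)} .
\end{equation}

Let $u_1=\lfloor n/\sqrt{\log n}\rfloor$. Since $p\theta=O(1)$,
\begin{equation}\label{eq:prior}
\sum_\gamma\theta^{|\gamma|}=O(1),\qquad
\sum_{|\gamma|>u_1}\theta^{|\gamma|}\le\sum_{k>u_1}\frac{(p\theta)^k}{k!}\le e^{-(1-o(1))n\sqrt{\log n}} .
\end{equation}
There are at most $p^{2u_1}$ models of size at most $u_1$. With $x=e^{-2}p^{-8u_1/m}$, each satisfies $P(S_\gamma\le xm\sigma^2/2)\le(ex)^{m/4}=e^{-m/4}p^{-2u_1}$ for large $n$. So w.h.p.\ all of them satisfy $\|y\|^2\le T_0S_\gamma\le T_0R_\gamma$, where $T_0=2C/x$ and $\log T_0=o(\log p)$.

Suppose $|\gamma|\le u_1$ and $\rank X_\gamma>u$. Then $\gamma$ contains $u$ independent columns, so the $u$ largest eigenvalues of $V_\gamma$ exceed $g$. Replace each by $g'=T_0m/u$ and call the resulting nonrandom matrix $V_\gamma'$. Then $\det V'_\gamma\le(g'/g)^u\det V_\gamma$. On the event just described,
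\[
y^\top(V'_\gamma)^{-1}y\le R_\gamma+\|y\|^2/g'\le(1+u/m)R_\gamma ,
\]
and hence $q_{V_\gamma}(y)\le(eg'/g)^{u/2}q_{V'_\gamma}(y)$. By A2, $m/u\le\varepsilon^{-1}\log g$ and $\log g\succeq\log p$, so $\log(eg')=o(\log g)$.

Hadamard's inequality gives $\theta^sQ_t\ge e^{-sL}$. The spectral decomposition of $V_\gamma$ gives
\begin{equation}\label{eq:ridge}
S_\gamma\le R_\gamma\le S_\gamma+\|y\|^2/g\qquad(|\gamma|\le u).
\end{equation}
As $S_t=mv_t(1+o_P(1))$, also $R_t=mv_t(1+o_P(1))$. By \eqref{eq:int}, \eqref{eq:prior} and Markov's inequality, the sum in the lemma is w.h.p.\ at most
\[
\exp\Big\{\frac m2\log\frac{v_t}{\sigma^2}+sL+o_P(n)\Big\}\Big\{g^{-(1-o(1))u/2}+e^{-(1-o(1))n\sqrt{\log n}}\Big\}.
\]
The first product tends to zero by the last inequality of A2. The second does because $v_t/\sigma^2=O(1)$ and $sL=O(n)$.
\end{proof}

\subsection{Models of small rank}
\begin{lemma}\label{lem:red}
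Under A1 and A2,
\begin{equation}\label{eq:upper}
\sum_{\gamma\ne t}\PR(\gamma)\le o_P(1)+O_P(1)\sum_{\gamma\ne t,\ |\gamma|\le u}e^{\Psi(\gamma)+(L-L^-)|A|}.
\end{equation}
Moreover, uniformly over any nonrandom family of $e^{o(n)}$ models of size at most $u$,
\begin{equation}\label{eq:lower}
\log\PR(\gamma)\ge\Psi(\gamma)-(L-L^-)|B|-O_P(1).
\end{equation}
\end{lemma}
\begin{proof}
For $\omega\subseteq\gamma$, the ratio $Q_\omega^2/Q_\gamma^2$ is the determinant of a Schur complement in $I+\lambda^{-1}X_\gamma^\top X_\gamma$. The diagonal entries of this complement are at most $1+n/\lambda$. Its eigenvalues are at least $1$, and at least $g$ if $X_\gamma$ has full column rank and $|\gamma|\le u$. Comparing both $\gamma$ and $t$ with $\gamma\cap t$, we find for $|\gamma|\le u$ that
\begin{equation}\label{eq:Q}
-L|A|+L^-|B|\le\log\frac{\theta^{|\gamma|}Q_\gamma}{\theta^sQ_t}\le-L^-|A|+L|B|,
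\end{equation}
where the upper bound requires $X_\gamma$ to have full column rank.

Over a family of $e^{o(n)}$ models of size at most $u$, w.h.p.\ every $S_\gamma$ is at least $m\sigma^2/2$. Then \eqref{eq:ridge} and $g\succeq n$ give $0\le\frac m2\log(R_\gamma/S_\gamma)\le O_P(1)$ uniformly. This proves \eqref{eq:lower}, and also shows that $(R_t/S_t)^{m/2}=O_P(1)$.

For $\gamma\ne t$ of rank at most $u$, choose $\gamma_0$ with $\gamma\cap t\subseteq\gamma_0\subseteq\gamma$ whose columns are a basis of the span of $X_\gamma$. By A2, $\gamma_0\ne t$. We have $Q_\gamma\le Q_{\gamma_0}$ and $R_\gamma\ge S_{\gamma_0}$. The sum of $\theta^{|\gamma\setminus\gamma_0|}$ over all $\gamma$ with a given $\gamma_0$ is at most $(1+\theta)^p=O(1)$. Now \eqref{eq:upper} follows from \eqref{eq:Q} applied to $\gamma_0$ and from Lemma \ref{lem:large}.
\end{proof}

\subsection{Over-fitted and under-fitted models}
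\begin{lemma}\label{lem:asm}
Suppose \eqref{eq:upper} holds and $L\ge\log p\to\infty$. Then $f(t|y)\toP1$ if, for some $M=M_n\ge0$,
\begin{enumerate}
\item[(i)] $T=\sum_{A\subseteq t^c,\,1\le|A|\le u}e^{G(A|t)-(L^--M)|A|}\toP0$, and
\item[(ii)] w.h.p.\ $G(t|\gamma)\ge\frac52L|B|$ for all $\gamma$ with $|\gamma|\le u$ and $M|A|<\{L+\log(s+1)\}|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The exponent in \eqref{eq:upper} is $G(A|t)-L^-|A|-G(t|\gamma)+L|B|$. The models in (ii) have $B\ne\emptyset$. They contribute w.h.p.\ at most $(1+T)\{(1+e^{-3L/2})^s-1\}$, which tends to zero in probability as $s\le p$. Every other $\gamma\ne t$ has $A\ne\emptyset$ and $e^{L|B|}\le e^{M|A|}(s+1)^{-|B|}$. Since $G(t|\gamma)\ge0$, these contribute at most $T\sum_{B\subseteq t}(s+1)^{-|B|}\le eT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By A1 and A2, $L\ge\log p$ eventually. Take $M=(1-\varepsilon)(L^--\Lambda)$. By A3, $L^--M\ge(1+\varepsilon^2)\Lambda$. Fix $\xi>0$ with $(1+\xi)^3\le1+\varepsilon^2$. For (i) it suffices to show that $\sum_Ae^{G(A|t)-(1+\xi)^3\Lambda'|A|}\toP0$ when $\Lambda'$ is either expression in the definition of $\Lambda$.

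For the first expression, apply Lemma \ref{lem:tail}(a) to $G(A|t)$ with $x=(1+\xi)|A|\log p$. The claim follows from \eqref{eq:min}, because
\[
\sum_{k\ge1}p^k(3/\xi)^{k/2+1}p^{-(1+\xi)k}\to0 .
\]

For the second, treat $X\beta$ as an extra regressor. Let $G^*$ be the statistic of Lemma \ref{lem:tail} for adding $X\beta$ to $X_t$, and let $G_A^*$ be the statistic for then adding $X_A$. We have $G(A|t)\le G^*+G_A^*$, and the corresponding values of $D$ are $\Dt$ and $0$. Lemma \ref{lem:tail}(a) with $x=\log\log p$ gives $G^*\le(1+\xi)^2\Dt+\xi\log p$ w.h.p. The preceding paragraph, with $D=0$, gives $\sum_Ae^{G_A^*-(1+\xi)^2|A|\log p}\toP0$. Together these prove the claim.

For (ii), let $k=|\gamma\triangle t|$. By A4 and Lemma \ref{lem:tail}(b),
\[
P\{G(t|\gamma)\le\tfrac52kL\}\le\exp\{-(3-\sqrt{5/2})^2kL\}\le p^{-2k}.
\]
At most $p^k$ models lie at distance $k$ from $t$, so a union bound gives (ii).
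\end{proof}

\section{Proofs of Corollary \ref{cor:ldr} and Proposition \ref{prop:sharp}}\label{s:cor}
\begin{proof}[Proof of Corollary \ref{cor:ldr}]
Imposing C6 can only increase $f(t|y)$. So we verify A1--A4 for small $\varepsilon$, with $u$ and $\eta$ as in C4. Condition A1 is immediate. We also have $L=O(\log(n\vee p))$ and
\[
L^-\ge(2+\delta)\log p-O(1),\qquad L-L^-\le\tfrac12\kappa_0\log p+O(1).
\]

For A2, $X_t$ has full rank by C5. If another column lay in its span, we could exchange it for a column of $X_t$ without changing the span, which would give $\Delta_n=0$. If $u<p$, then eventually $u\log g\ge n$, whereas $v_t/\sigma^2\le2+o(1)$ and $sL=o(n)$. As $\log2<1$, A2 holds.

In case (a), $\Dt\le\|b\|^2/(2\sigma^2)\le\log p$. In case (b), $D(A|t)\le\|P_{t\cup A}b\|^2/(2\sigma^2)$, so $\Dl\le\frac16\log p$. Since $(1+6^{-1/2})^2<2$, in both cases $\Lambda\le2\log p$. This gives A3.

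For A4, note that $2+\kappa_0/2<(J-1)\delta/2$ by C4. Hence, for some constant $c>0$,
\[
J(L^--\Lambda)-L\ge(J-1)\{L^--(2+\delta/2)\log p\}-O(1)\ge cL^- .
\]
If $|\gamma|\ge Js$, then $|A|\ge J|B|$, so for small $\varepsilon$ condition A4 makes no demand on $\gamma$. If $|\gamma|<Js$ and $\gamma\not\supseteq t$, then
\[
\|(P_{\gamma\cup t}-P_\gamma)X\beta\|\ge\sqrt{\Delta_n}-\|P_{\gamma\cup t}b\|\ge\sqrt{\Delta_n}-O(\sqrt{\log p}).
\]
As $\Delta_n=O(n)$ and $v_{\gamma\cup t}=O(1)$, this gives $D(t|\gamma)\succeq\Delta_n$. Finally $\Delta_n/L\to\infty$, while $|\gamma\triangle t|$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $p=\lfloor n/\log^2n\rfloor$, $w=1/p$, $n/\lambda=p^{2+3\delta}$, $t=\{1\}$ and $\beta_1=\sigma=1$. Let $X_1$ be orthogonal to the other columns. Let those have a common correlation $\rho$ and a common positive coefficient. For (a) take $\rho=0$ and $n\beta_j^2=2r\log p$. For (b) take $\rho=r/(1+r)$ and $\|b\|^2=2r\log p$.

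With $u=p$ and $\eta=1-\rho$ we have $\|b\|^2=o(n)$, $\Delta_n=n$ and $pL=o(n)$. Also $D(t|\gamma)\asymp n$ whenever $1\notin\gamma$. The listed conditions and the stated values of $\Dl$ and $\Dt$ follow.

We have $\|\hat\epsilon\|^2/m\toP1$. Jointly over $j\ge2$, the variables $X_j^\top\hat\epsilon/\sqrt n$ have the law of
\[
X_j^\top b/\sqrt n+\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_j ,
\]
with independent standard normal $N_j$. The first term equals $\sqrt{2r\log p}$ in (a), and is at least $\sqrt{2\rho r\log p}$ in (b). By \eqref{eq:single}, $\max_jG(j|t)/\log p$ is at least $(\sqrt r+1)^2-o_P(1)$ in (a). In (b) it is at least
\[
(\sqrt{\rho r}+\sqrt{1-\rho})^2-o_P(1)=r+1-o_P(1).
\]
If this constant exceeds $a$, then \eqref{eq:lower} gives $\max_j\PR(\{1,j\})\toP\infty$. These models are allowed under C6.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{s:gauss}
After projection onto $1_n^\perp$, the $m$ rows of $(Z,y)$ are independent centered Gaussian vectors with the original covariance. Let $u=\lfloor Kn/\log p\rfloor$ for a large constant $K$, and put $\bar D(\omega|\gamma)=\frac m2\log(\bar v_\gamma/\bar v_{\gamma\cup\omega})$. By B2, $L\ge(1+c_0/3)\log p$ eventually.

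\subsection{Reduction to small models}
Let $N$ be an $m\times k$ standard Gaussian matrix with $k\le m$. By Davidson and Szarek (2001, Theorem II.13), with probability at least $1-2e^{-x^2/2}$,
\begin{equation}\label{eq:ds}
\text{all singular values of $N$ lie within $\sqrt k+x$ of $\sqrt m$.}
\end{equation}
Let $k\le u$. Suppose that $\|N\|\le C\sqrt m$ and that the least singular value is at most $c\sqrt m$. Then $\|Nx\|\le2c\sqrt m$ for some $x$ in a fixed $(c/C)$-net of the unit sphere. The net can be chosen with at most $(3C/c)^k=e^{o(n)}$ points, and for each point the probability is at most $(4ec^2)^{m/2}$.

Apply this to $N=Z_\gamma\Sigma_{\gamma\gamma}^{-1/2}$ for the at most $e^{2Kn}$ models with $|\gamma|\le u$, taking $C$ large and then $c$ small. We have $\alpha_{\min}(\Sigma)\ge1/\kappa$ and $\max_j|\|Z_j\|^2/m-1|\toP0$. So for some $c_K\in(0,1)$, w.h.p.\ $\alpha_{\min}(X_\gamma^\top X_\gamma/n)\ge\eta:=c_K/\kappa$ for all these models. Also $\|Z\beta\|^2\le2m\beta^\top\Sigma\beta$ w.h.p.

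For this $\eta$ we have $g\succeq n$, $u\log g\ge(Kc_0-o(1))n$ and
\begin{equation}\label{eq:LL}
L-L^-=o(\log p).
\end{equation}
If $K$ is large, A1 and A2 therefore hold along every sequence of designs in these events. Hence \eqref{eq:upper} and \eqref{eq:lower} hold under the joint law of $(Z,\epsilon)$.

Next let $\omega\subseteq\omega'$ with $|\omega'|\le3u$. Given $Z_{\omega'}$, the vector $y$ is normal with covariance $\bar v_{\omega'}I$ and mean in the span of $Z_{\omega'}$; this is the conditioning used by Verzelen (2010). So Lemma \ref{lem:tail} applies conditionally to $G(\omega'|\omega)$, with $D$ equal to
\[
\hat D=\frac m2\log\{1+(\bar v_\omega/\bar v_{\omega'}-1)W\}.
\]
Here $W$ is a function of $Z_{\omega'}$ with $mW\sim\chi^2_{m-|\omega|}$; we take $W=1$ if $\bar v_\omega=\bar v_{\omega'}$. By concavity of the logarithm,
\begin{equation}\label{eq:W}
(1\wedge W)\bar D(\omega'|\omega)\le\hat D\le(1\vee W)\bar D(\omega'|\omega).
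\end{equation}
Fix $\xi\in(0,1)$ and put $\xi'=\xi/8$. On the event $|W-1|\le\xi'$, apply both parts of Lemma \ref{lem:tail} with $\xi'$, and use $2\sqrt{\hat Dx}\le\xi'\hat D+x/\xi'$. In part (a), increase $x$ by the logarithm of the prefactor. This gives a constant $C_\xi$ such that, for large $n$ and all $x>0$,
\begin{equation}\label{eq:dev}
P\big\{|G(\omega'|\omega)-\bar D(\omega'|\omega)|>\xi\bar D(\omega'|\omega)+C_\xi(x+|\omega'\setminus\omega|)\big\}\le2e^{-x}+2e^{-n/C_\xi}.
\end{equation}
We shall also use the identity
\begin{equation}\label{eq:id}
F(\gamma)-F(t)=\bar D(t|\gamma)-\bar D(\gamma|t)+L|A|-L|B| .
\end{equation}

\subsection{The core of a model}
The construction below is a population version of forward selection. Using a greedy procedure to reduce a union bound is an idea from Kleitman and Winston (1982).

Let $c(\omega)\in\mathbb R^p$ be the covariance between a row of $Z$ and the population residual of the response on the variables in $\omega$. Its entries in $\omega$ vanish. Put
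\[
H(\omega)=\{j:c_j(\omega)^2>\bar v_\omega\alpha_{\min}(\Sigma)/n\}.
\]
Since $c(\omega)^\top\Sigma^{-1}c(\omega)\le\bar v_\omega$, we have $\|c(\omega)\|^2\le\alpha_{\max}(\Sigma)\bar v_\omega$. Hence $|H(\omega)|\le n\kappa$.

Given $\gamma$, start from $\omega=\gamma\cap t$. While $\gamma\cap H(\omega)$ is nonempty, add its least element to $\omega$. The final set $\gamma^\circ$ is the \emph{core} of $\gamma$. It is nonrandom. No element of $\gamma$ lies in $H(\gamma^\circ)$, so
\[
\bar v_{\gamma^\circ}-\bar v_\gamma=c_\gamma(\gamma^\circ)^\top\Sigma_{\gamma\gamma}^{-1}c_\gamma(\gamma^\circ)\le|\gamma\setminus\gamma^\circ|\,\bar v_{\gamma^\circ}/n .
\]
For $|\gamma|\le n/2$ this yields
\begin{equation}\label{eq:rest}
\bar D(\gamma|\gamma^\circ)\le|\gamma\setminus\gamma^\circ| .
\end{equation}

\begin{lemma}\label{lem:core}
Assume B1 and B2. Let $\mathcal G$ be a nonrandom family of models with $1\le|\gamma\triangle t|\le2u$, and let $\mathcal C_k=\{\gamma^\circ:\gamma\in\mathcal G,\ |\gamma\triangle t|=k\}$. Suppose that $|\mathcal C_k|\le p^{k\tau_n}$ for all $k$, where $0\le\tau_n\to0$. Suppose also that, for a fixed $\varepsilon>0$, each of these cores $\omega$ satisfies
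\[
F(\omega)-F(t)\ge\varepsilon|\omega\triangle t|\log p,\qquad F(\omega\cup t)\ge F(t).
\]
Then $\sum_{\gamma\in\mathcal G}\exp\{\Psi(\gamma)+\varepsilon'|\gamma\triangle t|\log p\}\toP0$ for some fixed $\varepsilon'>0$.
\end{lemma}
\begin{proof}
Fix a small $\xi>0$. For $\gamma\in\mathcal G$ write $\omega=\gamma^\circ$, $k_1=|\omega\triangle t|$, $k_2=|\gamma\setminus\omega|$ and $k=k_1+k_2=|\gamma\triangle t|$. Then
\[
\Psi(\gamma)=\Psi(\omega)+G(\gamma|\omega)-Lk_2 .
\]

\emph{The core.} The second hypothesis on $F$ says that $\bar D(\omega|t)\le L|\omega\setminus t|$. With \eqref{eq:id} it gives
\[
\bar D(\omega|t)+\bar D(t|\omega)\le F(\omega)-F(t)+Lk_1 .
\]
Apply \eqref{eq:dev} to $G(\omega|t)$ and $G(t|\omega)$ for all $k\le2u$ and $\omega\in\mathcal C_k$, with $x=k(\tau_n\log p+\log\log p)$. The total probability of failure is at most
\[
4\sum_{k\ge1}(\log p)^{-k}+8u\,e^{2K\tau_nn-n/C_\xi}\to0 .
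\]
So w.h.p., for all $\gamma\in\mathcal G$,
\[
\Psi(\omega)\le-(1-\xi)\{F(\omega)-F(t)\}+\xi Lk+\xi k\log p .
\]

\emph{The remainder.} The family $\mathcal G$ has at most $e^{4Kn}$ members. Hence for a large constant $C$, w.h.p.\ the variable $W$ of every pair $\omega\subseteq\gamma$ is at most $C$. When $W\le C$, \eqref{eq:W} and \eqref{eq:rest} give $\hat D\le Ck$. With $x=(k_2+\xi k)\log p$, for large $n$ we then have
\[
(1+\xi)\big(\sqrt{\hat D}+\sqrt x\big)^2\le(k_2+4\xi k)\log p .
\]
Put $Y_\gamma=G(\gamma|\omega)-(k_2+4\xi k)\log p$. The pair $(k,\omega)$ determines $k_2$, and at most $p^{k_2}$ models share it. Lemma \ref{lem:tail}(a), applied conditionally on $Z_\gamma$, gives
\[
\sum_{\gamma\in\mathcal G}\E\big[\min(1,e^{Y_\gamma})1_{\{W\le C\}}\big]\le\sum_{k\ge1}p^{k\tau_n}(3/\xi)^{k/2+1}p^{-\xi k}\to0 .
\]
By \eqref{eq:min}, $\sum_{\mathcal G}e^{Y_\gamma}\toP0$.

Combining the two parts, w.h.p.\ every $\gamma\in\mathcal G$ satisfies
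\[
\Psi(\gamma)\le Y_\gamma-(1-\xi)\varepsilon k_1\log p-(L-\log p)k_2+\xi k(L+5\log p).
\]
Since $(1+c_0/3)\log p\le L=O(\log p)$, the lemma follows for small enough $\xi$.
\end{proof}

\subsection{Consistency and inconsistency}
\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(a) Let $\mathcal G$ consist of all $\gamma\ne t$ with $|\gamma|\le u$. A member of $\mathcal C_k$ is reached from $t$ in $k$ moves. Each move deletes an element of $t$, adds an element of $H(\omega)$ to the current set $\omega$, or does nothing. Thus $|\mathcal C_k|\le(s+n\kappa+1)^k$. As $\log(n\kappa)=o(\log p)$, Lemma \ref{lem:core} applies. The result follows from \eqref{eq:upper} and \eqref{eq:LL}.

(b) For a fixed $\varepsilon>0$ and all large $n$ there is a nonrandom $\gamma$ with $k=|\gamma\triangle t|\ge1$ and $F(\gamma)-F(t)\le-\varepsilon k\log p$. Then $L(|\gamma|-s)\le\frac m2\log(\bar v_t/\sigma^2)=O(n)$, so $|\gamma\cup t|\le u$ if $K$ is large. We use \eqref{eq:dev} with $x=\log\log p$.

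If $\bar D(A|t)>2L|A|$, then $A\ne\emptyset$, and taking $\xi=1/4$ gives $\Psi(t\cup A)\ge L|A|/3$ w.h.p. Otherwise \eqref{eq:id} gives $\bar D(A|t)+\bar D(t|\gamma)\le3Lk$. For small $\xi$ we then have w.h.p.
\[
\Psi(\gamma)\ge\varepsilon k\log p-3\xi Lk-o(k\log p)\ge\tfrac12\varepsilon k\log p .
\]
In either case \eqref{eq:lower} and \eqref{eq:LL} give a model whose posterior ratio to $t$ tends to infinity in probability.
\end{proof}

\section{Proofs of Theorem \ref{thm:iid} and Corollary \ref{cor:phase}}\label{s:iid}
We keep the notation of Section \ref{s:gauss}. For $\Sigma=I$, $\Lambda_2$ is the maximum of $\bar D(A|t)/|A|$ over nonempty $A\subseteq t^c$.

\subsection{Consistency}
Suppose $\Lambda_1\vee\Lambda_2\le(1-\varepsilon)L$, and let $k_0=\lceil n/\log^2p\rceil$. We verify the hypotheses of Lemma \ref{lem:asm}.

\emph{Fewer than $k_0$ added variables.} Fix a small $\xi>0$. Since $d_j\le L=o(n)$, we have $\bar D(j|t)\le(1+\xi)d_j$ for large $n$. W.h.p.\ the variables $W$ of all pairs $t\subseteq t\cup\{j\}$ are at most $1+\xi$. When $W\le1+\xi$, the choice $x=\log j+\xi\log p$ gives $(1+\xi)(\sqrt{\hat D}+\sqrt x)^2\le(1-\varepsilon/2)L$, by the bound on $\Lambda_1$. As $\sum_{j\le p}j^{-1}p^{-\xi}\to0$, Lemma \ref{lem:tail}(a) and \eqref{eq:min} yield
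\begin{equation}\label{eq:one}
\sum_{j\notin t}e^{G(j|t)-(1-\varepsilon/2)L}\toP0 .
\end{equation}
In particular $\max_jG(j|t)\le L$ w.h.p.

There are $e^{o(n)}$ sets with $|A|<k_0$. By \eqref{eq:ds}, $\alpha_{\min}(X_{t\cup A}^\top X_{t\cup A}/n)\ge1-o_P(1)$ uniformly over them. Since $X_t^\top\hat\epsilon=0$, \eqref{eq:single} gives
\[
\frac{\|P_{t\cup A}\hat\epsilon\|^2}{\|\hat\epsilon\|^2}\le(1+o_P(1))\sum_{j\in A}\frac{(X_j^\top\hat\epsilon)^2}{n\|\hat\epsilon\|^2}\le(1+o_P(1))\frac2m\sum_{j\in A}G(j|t).
\]
The right side is uniformly $O_P(1/\log p)$. Hence $G(A|t)\le(1+o_P(1))\sum_{j\in A}G(j|t)$ uniformly. By \eqref{eq:one}, w.h.p.
\[
\sum_{1\le|A|<k_0}e^{G(A|t)-(1-\varepsilon/3)L|A|}\le\prod_{j\notin t}\big(1+e^{G(j|t)-(1-\varepsilon/2)L}\big)-1\toP0 .
\]

\emph{At least $k_0$ added variables.} Let $\mathcal G=\{t\cup A:k_0\le|A|\le u\}$. Here $c_j(\omega)=\beta_j$ for $j\notin\omega$. So every $H(\omega)$ lies in the single set $\{j:\beta_j^2>\sigma^2/n\}$, which has at most $Cn$ elements for a constant $C\ge1$. For $k\ge k_0$ it follows that
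\[
|\mathcal C_k|\le(eCn/k)^k\le(eC\log^2p)^k .
\]
Each core $\omega$ contains $t$, and $F(\omega)-F(t)\ge\varepsilon L|\omega\setminus t|$ by the bound on $\Lambda_2$. Thus Lemma \ref{lem:core} applies. Together with the previous step and \eqref{eq:LL}, it gives (i) of Lemma \ref{lem:asm} with $M=\varepsilon''\log p$ for some fixed $\varepsilon''>0$.

\emph{Under-fitted models.} Since $s=O(1)$, the models in (ii) have bounded size, so there are $p^{O(1)}$ of them. Each satisfies
\[
\bar D(t|\gamma)\ge\frac m2\log\Big(1+\min_{j\in t}\beta_j^2/\bar v_\emptyset\Big),
\]
which is of larger order than $\log p$. Now (ii) follows from \eqref{eq:dev}, with $x$ a large multiple of $\log p$.

\subsection{Inconsistency}
Passing to subsequences, we may assume that $\Lambda_2\ge(1+\varepsilon)L$ for all $n$, or that $\Lambda_1\ge(1+\varepsilon)L$ for all $n$. In the first case Theorem \ref{thm:gauss}(b) applies.

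In the second, let $y^*=y-Z_t\beta_t$, so that $\hat\epsilon=(I-P_t)y^*$. Given $(Z_t,y^*)$, the rows of $Z_{t^c}$ are independent with laws $\sN(y_i^*\rho/\sqrt{\bar v_t},\,I-\rho\rho^\top)$, where $\rho=(\rho_j)$. So $z=Z_{t^c}^\top\hat\epsilon/\|\hat\epsilon\|$ is conditionally $\sN(\rho\|\hat\epsilon\|/\sqrt{\bar v_t},\,I-\rho\rho^\top)$. With an independent $N_0\sim\sN(0,1)$, the vector
\[
N=z-\rho\|\hat\epsilon\|/\sqrt{\bar v_t}+\rho N_0
\]
is standard normal. Since $\|\hat\epsilon\|^2/\bar v_t\sim\chi^2_{m-s}$ and $|\rho_j|\le1$, we have $\max_j|z_j-\sqrt m\rho_j-N_j|=O_P(1)$. At the index $k$ that attains $\Lambda_1$,
\[
\max_{j\le k}|z_j|\ge\sqrt{2d_k}+\sqrt{2\log k}-O_P(1)=\sqrt{2\Lambda_1}-O_P(1).
\]
Here we used that the maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+O_P(1)$, uniformly in $k$. By \eqref{eq:single}, $G(j|t)\ge mz_j^2/(2\|Z_j\|^2)$. Hence $\max_jG(j|t)\ge(1+\varepsilon/2)L$ w.h.p., and \eqref{eq:lower} gives $f(t|y)\toP0$. This proves Theorem \ref{thm:iid}.\qed

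\subsection{Proof of Corollary \ref{cor:phase}}
For a background in the class, $d_k\le\min\{r\log p,\ n/(2k)\}$. Treating $k\le n$ and $k>n$ separately gives
\[
\limsup\Lambda_1/\log p\le\max\{(\sqrt r+\sqrt\zeta)^2,1\}.
\]
By convexity, $-\log(1-x)\le xh^{-1}\log\{1/(1-h)\}$ on $[0,h]$. Therefore
\[
\Lambda_2/\log p\le rh^{-1}\log\{1/(1-h)\}.
\]
Since $a>1$, both bounds are below $a$ when $r<r^*$.

Conversely, let $k=\lfloor nh/(2r\log p)\rfloor$. Take $\rho_j^2=2r\log p/n$ for $j\le k$ and $\rho_j=0$ otherwise. This is realized by $\beta_{t^c}=\sigma\rho/\sqrt{1-\|\rho\|^2}$, which lies in the class. Then $\|\rho\|^2\to h$ and $\log k/\log p\to\zeta$. Evaluating both maxima at $k$ gives
\[
\liminf\Lambda_1/\log p\ge(\sqrt r+\sqrt\zeta)^2,\qquad\liminf\Lambda_2/\log p\ge rh^{-1}\log\{1/(1-h)\}.
\]
One of these exceeds $a$ when $r>r^*$. Theorem \ref{thm:iid} gives both assertions.\qed

\end{document}
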